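# Sharp entropy conditions for random hyperplane cut off of star and convex bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

Milman and Pajor proved that a star body in $\mathbb R^n$ covered by $e^{\alpha k}$ unit balls, with $\alpha$ small, is cut down to radius of order $\sqrt{n/k}$ by $k\le n$ random half-spaces with subgaussian normals. We consider i.i.d. normals that only have bounded second moments and exceed a fixed level, in every direction, with probability at least $p$. For star bodies, every $\alpha<\log\frac1{1-p}$ is admissible. For a convex body containing the origin and covered by $N$ unit balls, no restriction on $N$ is needed: for every $\theta<p$, with high probability, the radius after the cuts is at most $\max\{\beta\sqrt{n/k},\,N^{1/(\theta k)}\}$, where $\beta$ does not depend on $n$, $k$ or the body. The range of $\theta$ and the exponential rate of the failure probability are best possible in terms of $p$.

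## 1 Introduction

We study what remains of a body after it is cut by a few random half-spaces, whose normals belong to the following class. For $a,b>0$ and $0<p<1$, we write $X\in P_n(a,b,p)$ if $X$ is a random vector in $\mathbb R^n$ such that, for every $x\ne0$,

$$\mathbb E\,(x,X)^2\le \frac{a^2|x|^2}{n} \tag{1}$$

and

$$\mathbb P\Big((x,X)\ge \frac{b|x|}{\sqrt n}\Big)\ge p. \tag{2}$$

Condition (2) forces $p\le 1/2$. We assume no symmetry, no density and no moment beyond the second. For the Gaussian vector with covariance $\frac1n \mathrm{Id}$, any $p<1/2$ can be used.

Here $(\cdot,\cdot)$ and $|\cdot|$ are the Euclidean scalar product and norm, and $D$ is the unit ball. We also write $|A|$ for the volume of a set, $A^\circ$ for its polar, and $N(A,D)$ for the least number of translates of $D$ that cover it. A star body is a nonempty compact set $K$ with $\lambda K\subset K$ for $0\le\lambda\le1$. Given random vectors $X_1,\dots,X_k$ and $h\ge0$, put

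$$\mathrm{Cyl}_k(h)=\{x\in\mathbb R^n:\ (x,X_i)\le h\ \text{ for all } i\le k\}.$$

The lower tail of the binomial law has rate function

$$H_p(\theta)=\theta\log\frac\theta p+(1-\theta)\log\frac{1-\theta}{1-p},\qquad 0\le\theta\le p.$$

It decreases continuously from $H_p(0)=\log\frac1{1-p}$ to $H_p(p)=0$.

Milman and Pajor [M-P] considered symmetric i.i.d. vectors with subgaussian constant $a$ and covariance at least $\frac1n\mathrm{Id}$. They found a small $\alpha(a)$ and a constant $\beta(a)$ such that every star body with $N(K,D)\le e^{\alpha k}$ satisfies

$$\mathrm{Cyl}_k\Big(\frac{\beta}{4\sqrt k}\Big)\cap K\subset\beta\sqrt{\frac nk}\,D$$

with probability at least $1-2e^{-\alpha k}$. We prove the following.

**Theorem.** *Let $1\le k\le n$ and let $X_1,\dots,X_k\in P_n(a,b,p)$ be i.i.d.*

*(i) Let $0<\alpha<\log\frac1{1-p}$. There is $\beta=\beta(a,b,p,\alpha)$ such that, for every star body $K$ and every $r\ge\beta\sqrt{n/k}$,*

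$$\mathrm{Cyl}_k\Big(\frac{br}{2\sqrt n}\Big)\cap K\subset rD$$

*with probability at least $1-N(K,D)e^{-\alpha k}$.*

*(ii) Let $0<\theta<p$ and $0<\alpha<H_p(\theta)$. There are $\beta,\gamma,C>0$, depending only on $a,b,p,\theta,\alpha$, such that, for every compact convex set $K$ containing $0$ and every*

$$r\ge\max\Big\{\beta\sqrt{\frac nk},\ N(K,D)^{1/(\theta k)}\Big\},$$

*we have*

$$\mathrm{Cyl}_k\Big(\frac{\gamma r}{\sqrt n}\Big)\cap K\subset rD$$

*with probability at least $1-Ce^{-\alpha k}$.*

Part (i), with $b=1/2$, contains the theorem of [M-P]. The main new statement is (ii). It says that at radius $r$ a convex body is cut off as easily as a subspace of dimension $\log N(K,D)/\log r$.

For Gaussian normals, the radius $\beta\sqrt{n/k}$ is therefore reached when

$$N(K,D)\le(2-\varepsilon)^k\quad\text{for star bodies},\qquad N(K,D)\le\Big(\frac nk\Big)^{(\frac14-\varepsilon)k}\quad\text{for convex bodies}.$$

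Neither $2$ nor $1/4$ can be increased. For general $p$, the range of $\theta$ and the ranges of $\alpha$ in the Theorem cannot be extended, except possibly to their endpoints (Proposition 10). We do not optimize $\beta$, $\gamma$ and $C$.

Most later work on this subject concerns sections. Covering numbers were used to bound the diameters of random sections in [L-P-T]. The estimates of this kind known to us have the product form $C\sqrt{n/k}\,N(K,D)^{C/k}$, whereas (ii) gives a maximum with the exact exponent. Bounds by localized mean widths are available for Gaussian [G] and subgaussian [M-P-T] vectors, and [G-L-T-V] gives recent bounds for Haar sections in terms of projections. For subgaussian normals, mean-width methods combined with Lemma 1 below would give (ii) for some small unspecified $\theta$.

For heavy tails, the small-ball method [K-M], [Me] replaces the mean width by a quantity that depends on the law. The mean width itself no longer gives the Gaussian answer, even for isotropic vectors [F-X-Z-T]. Apart from its exact exponent, part (i) is within reach of the small-ball method. When $K$ is a ball in a subspace, the threshold in (ii) is classical for symmetric laws in general position [W], and it follows for general laws from [H-L-O, Proposition 10]. We know of no earlier result that replaces dimension by entropy while keeping this threshold, or that gives a bound of the form (ii) under (1) and (2) alone.

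The proof follows the surviving point of a convex set that is nearest to the origin. If this point lies on noticeably fewer than $pk$ of the cutting hyperplanes, a sampling argument shows that an unlikely event has occurred. In dimension $m$, one would bound the number of such hyperplanes by $m$, using general position. Our substitute is Lemma 4. After a random shift of the hyperplanes, no point of the set lies on many more than $\log N/\log r$ of them, where $N$ is the covering number of the set.

## 2 Preliminaries

The subgaussian vectors of [M-P] belong to $P_n(a,1/2,p(a))$, by Lemma 1 of that paper. To recover their theorem from (i), take $r=\beta\sqrt{n/k}$, and let their exponent $\alpha$ be half of ours.

Symmetric log-concave vectors with covariance $\frac1n\mathrm{Id}$ belong to $P_n(1,b,\frac12-b)$ for $0<b<1/2$. Indeed, a log-concave density of variance one on the line is bounded by $1$. The Gaussian thresholds stated above are thus attained by all these laws.

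We use the volumetric estimate

$$N(K,D)\le 3^m\,\frac{|K|}{|D|}\qquad\text{if } D\subset K\subset\mathbb R^m \text{ and } K\text{ is convex}. \tag{3}$$

We also use one concentration inequality. Let $Z\ge0$ be a function of independent variables $X_1,\dots,X_m$. Suppose that there are functions $Z^{(i)}$, not depending on $X_i$, with $0\le Z-Z^{(i)}\le1$ and $\sum_i(Z-Z^{(i)})\le Z$. Then $\mathbb Ee^{\lambda Z}\le\exp\big((e^\lambda-1)\mathbb EZ\big)$ for $\lambda\ge0$ [B-L-M, Theorem 6.12]. By Markov's inequality,

$$\mathbb P(Z\ge s)\le\Big(\frac{e\,\mathbb EZ}{s}\Big)^s\qquad\text{for all } s>0. \tag{4}$$

Our first lemma says that a convex set must pay for its local complexity at every scale. It combines separated sets at different scales by convex combinations, a familiar device in the study of entropy (compare [A-M-S]).

**Lemma 1.** *Let $T$ be a nonempty compact convex set, let $0<\delta\le1/2$, and let $q\ge1$ be an integer. There is $\Lambda\subset T$ with $\#\Lambda\le N(T,D)^{1/q}$ and*

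$$T\subset\Lambda+2\delta(T-T)+2\delta^{-q}D.$$

*Proof.* Put $W=2\delta(T-T)+2\delta^{-q}D$. Let $\Lambda\subset T$ be a finite set such that $x-x'\notin W$ for distinct $x,x'\in\Lambda$. Fix $x_0\in T$. To each word $(x_1,\dots,x_q)\in\Lambda^q$ associate the point

$$y=(1-\delta)\sum_{j=1}^q\delta^{j-1}x_j+\delta^qx_0\in T.$$

Suppose that two words first differ at place $j$. The corresponding points satisfy

$$y-y'=\delta^{j-1}\big[(1-\delta)(x_j-x_j')+\delta(u-u')\big]$$

for some $u,u'\in T$. Hence

$$x_j-x_j'=\frac{\delta}{1-\delta}(u'-u)+\frac{y-y'}{(1-\delta)\delta^{j-1}}.$$

If $|y-y'|\le2$, the right side belongs to $W$, which is excluded. So a translate of $D$ contains the point of at most one word, and $(\#\Lambda)^q\le N(T,D)$. A set $\Lambda$ of maximal cardinality satisfies $T\subset\Lambda+W$. $\square$

## 3 Random hyperplane cut

Throughout this section $1\le k\le n$, and $X_1,X_2,\dots$ are i.i.d. vectors satisfying (1). For a nonempty set $B$, put

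$$Z_m(B,\rho)=\max_{x\in B}\ \#\Big\{i\le m:\ |(x,X_i)|>\frac{\rho}{\sqrt n}\Big\}.$$

**Lemma 2.** *For every integer $m\ge k$ and all $\eta,\rho>0$,*

$$\mathbb P\big(Z_m(D,\rho)\ge\eta m\big)\le\Big(\frac{9a}{\eta\rho}\sqrt{\frac nk}\Big)^{\eta m}.$$

*Proof.* Write $Z=Z_m(D,\rho)$, and let $\varepsilon_i$ be independent random signs. By (1), $\mathbb E|X_1|^2\le a^2$. Symmetrization and the contraction principle [B-L-M, Chapter 11] give

$$\mathbb E\sup_{x\in D}\sum_{i\le m}|(x,X_i)|\le\frac{am}{\sqrt n}+2\,\mathbb E\Big|\sum_{i\le m}\varepsilon_iX_i\Big|\le\frac{am}{\sqrt n}+2a\sqrt m.$$

Therefore $\mathbb EZ\le \frac{am}\rho\big(1+2\sqrt{n/m}\big)\le\frac{3am}{\rho}\sqrt{n/k}$.

Let $Z^{(i)}$ be the same maximum with the index $i$ deleted. Then $0\le Z-Z^{(i)}\le1$. If $x$ attains the maximum defining $Z$, then $Z^{(i)}=Z$ for every $i$ that is not counted at $x$. Hence $\sum_i(Z-Z^{(i)})\le Z$, and (4) applies. $\square$

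We next consider sets much larger than $D$, with entropy of order $k\log r$. A direct union bound is too expensive here. Convexity lets us multiply the number of sample vectors without changing the entropy.

**Lemma 3.** *Let $0<\eta<1$ and $\kappa,A>0$. There is $\beta_1=\beta_1(a,\eta,\kappa,A)$ with the following property. If $r\ge\beta_1\sqrt{n/k}$, and $B=-B$ is a nonempty compact convex subset of $r^{1-\eta}D$ with $N(B,D)\le r^{2k}$, then*

$$\mathbb P\big(Z_k(B,\kappa r)\ge\eta k\big)\le e^{-Ak}.$$

*Proof.* Call this probability $Q$. Set $\ell=\lceil16/\eta^2\rceil$, $m=\ell k$ and $\rho=\kappa r/(2\ell)$. Split $\{1,\dots,m\}$ into $\ell$ blocks of length $k$.

With probability $Q^\ell$, for every $j\le\ell$ there is $x_j\in B$ such that $|(x_j,X_i)|>\kappa r/\sqrt n$ for at least $\eta k$ indices $i$ of the $j$-th block. Call these indices marked. For every choice of signs, the point $x=\ell^{-1}\sum_j\varepsilon_jx_j$ belongs to $B$.

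If $i$ is marked and lies in block $j$, reversing $\varepsilon_j$ changes $(x,X_i)$ by more than $4\rho/\sqrt n$. Thus $|(x,X_i)|>2\rho/\sqrt n$ for at least half of the choices of signs. Some choice of signs therefore works for at least half of the marked indices, and

$$Q^\ell\le\mathbb P\big(Z_m(B,2\rho)\ge\eta m/2\big). \tag{5}$$

We may assume $r\ge1$. Choose $\Lambda\subset2r^{1-\eta}D$ with $\#\Lambda\le r^{2k}$ and $B\subset\Lambda+D$. Then

$$Z_m(B,2\rho)\le Z_m(\Lambda,\rho)+Z_m(D,\rho).$$

For $z\in\Lambda$, Markov's inequality gives

$$\mathbb P\Big(|(z,X_1)|>\frac{\rho}{\sqrt n}\Big)\le\tau:=\frac{4a\ell}{\kappa r^\eta},$$

and $\tau\le1$ if $\beta_1$ is large. A union bound over $z$ and over sets of indices gives

$$\mathbb P\big(Z_m(\Lambda,\rho)\ge\eta m/4\big)\le r^{2k}\,2^m\tau^{\eta m/4}.$$

Lemma 2 gives

$$\mathbb P\big(Z_m(D,\rho)\ge\eta m/4\big)\le\Big(\frac{72a\ell}{\eta\kappa\beta_1}\Big)^{\eta m/4}.$$

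Insert these bounds in (5) and take $\ell$-th roots. Since $2/\ell\le\eta^2/8$,

$$Q\le\Big[2\Big(\frac{4a\ell}{\kappa}\Big)^{\eta/4}r^{-\eta^2/8}\Big]^k+\Big(\frac{72a\ell}{\eta\kappa\beta_1}\Big)^{\eta k/4}.$$

As $r\ge\beta_1$, both terms are at most $(e^{-A}/2)^k$ when $\beta_1$ is large enough. $\square$

We can now prove our substitute for general position. Random shifts of hyperplanes are used, for a different purpose, in [D-M].

**Lemma 4.** *Let $0\le\theta<\theta_1\le1$ and $\kappa,A>0$. There is $\beta_2=\beta_2(a,\theta,\theta_1,\kappa,A)$ with the following property. Let $r\ge\beta_2\sqrt{n/k}$, and let $L$ be a nonempty compact convex set with $N(L,D)\le r^{\theta k}$. Let $U_1,\dots,U_k$ be i.i.d., independent of the $X_i$, and uniform on a closed interval $I$ of length $w=\kappa r/\sqrt n$. Then, with probability at least $1-e^{-Ak}$,*

$$\#\{i\le k:\ |(x,X_i)|=U_i\}\le\theta_1k\qquad\text{for every }x\in L.$$

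*Proof.* Choose $0<\eta<1/2$, and then $\delta>0$, so that

$$\frac{\theta}{1-2\eta}\le\theta_1-2\eta,\qquad 36\,\delta^\eta\le\frac{e^{-A}}2.$$

In particular $\delta<1/6$. Take $\beta_2$ so large that $r^\eta\ge1/\delta$, and let $q$ be the largest integer with $\delta^{-q}\le r^{1-\eta}$. Then $\delta^{-q}>\delta r^{1-\eta}\ge r^{1-2\eta}>1$. Hence $q\ge1$ and

$$N(L,D)^{1/q}\le\delta^{-\theta k/(1-2\eta)}\le\delta^{-(\theta_1-2\eta)k}. \tag{6}$$

The set $B=\frac12(L-L)\cap r^{1-\eta}D$ is compact, convex and symmetric, and $N(B,D)\le N(L,D)^2\le r^{2k}$. By Lemma 3, if $\beta_2$ is large, then

$$Z_k(B,\delta\kappa r/4)<\eta k \tag{7}$$

with probability at least $1-e^{-Ak}/2$. Fix $X_1,\dots,X_k$ satisfying (7). From now on only the $U_i$ are random.

For $J\subset\{1,\dots,k\}$ and $\sigma\in\{-1,1\}^J$, consider the compact convex set

$$T_{J,\sigma}=\{x\in L:\ \sigma_i(x,X_i)\in I\ \text{ for all } i\in J\}.$$

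When it is nonempty, let $\Lambda_{J,\sigma}$ be given by Lemma 1. The cardinality of $\Lambda_{J,\sigma}$ is bounded by (6), and this set does not depend on the $U_i$.

Suppose that the conclusion of the lemma fails. There are then $x\in L$, a set $J$ with $\#J>\theta_1k$, and signs $\sigma$ such that $\sigma_i(x,X_i)=U_i$ for all $i\in J$. Thus $x\in T_{J,\sigma}$, and we can write

$$x=z+2\delta y+v,\qquad z\in\Lambda_{J,\sigma},\quad y\in T_{J,\sigma}-T_{J,\sigma},\quad|v|\le2\delta^{-q}.$$

By the definition of $T_{J,\sigma}$, we have $|(y,X_i)|\le w$ for all $i\in J$. Also $v=(x-z)-2\delta y\in2(L-L)$ and $|v|\le2r^{1-\eta}$, so $v/4\in B$. By (7), $|(v,X_i)|\le\delta w$ for all but fewer than $\eta k$ indices. Consequently there is $J'\subset J$ with $\#J'>(\theta_1-\eta)k$ such that

$$|U_i-\sigma_i(z,X_i)|\le3\delta w\qquad\text{for all }i\in J'. \tag{8}$$

For fixed $J,\sigma,z,J'$, the event (8) has probability at most $(6\delta)^{(\theta_1-\eta)k}$. There are $3^k$ pairs $(J,\sigma)$, and at most $2^k$ sets $J'$. By (6), the conditional probability of failure is at most

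$$6^k\,\delta^{-(\theta_1-2\eta)k}\,(6\delta)^{(\theta_1-\eta)k}\le(36\,\delta^\eta)^k\le\frac{e^{-Ak}}2.\qquad\square$$

The last lemma of this section is a variant of known bounds for random convex programs; see [C-G] and [H-L-O, Proposition 10]. We prove it by the random sampling method of Clarkson and Shor [C-S].

**Lemma 5.** *Let $0<\theta<p<1$ and let $L$ be a nonempty compact convex set. Let $f_1,\dots,f_k$ be i.i.d. random convex functions from $\mathbb R^n$ to $\mathbb R$, with $\mathbb P(f_1(x)\ge0)\ge p$ for every $x\in L$. Let $\Omega$ be the event that the set $\{x\in L:\ f_i(x)\le0\text{ for all }i\le k\}$ is nonempty and that at most $\theta k$ of the $f_i$ vanish at its point nearest to the origin. Then*

$$\mathbb P(\Omega)\le e^{-kH_p(\theta)}.$$

*Proof.* For $S\subset\{1,\dots,k\}$, put $L_S=\{x\in L:\ f_i(x)\le0\text{ for }i\in S\}$. If $L_S\ne\emptyset$, let $x_S$ be its unique point of least norm. Let $G_J$ be the event that $L_J\neq\emptyset$ and $f_i(x_J)=0$ for all $i\in J$. For $J\subset S$, let $E(J,S)$ be the event that $G_J$ holds and $f_i(x_J)<0$ for all $i\in S\setminus J$.

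We claim that $E(J,S)$ holds if and only if $L_S\ne\emptyset$ and $J=\{i\in S:f_i(x_S)=0\}$. If $E(J,S)$ holds, then $x_J\in L_S\subset L_J$, so $x_S=x_J$ and the condition follows. Conversely, assume the condition. If $x_J\ne x_S$, then $|x_J|<|x_S|$. The points of the segment $(x_S,x_J]$ close to $x_S$ would then lie in $L_S$ and have smaller norm than $x_S$, which is impossible. So $x_J=x_S$, and $E(J,S)$ holds.

For fixed $S$, the events $E(J,S)$ are therefore disjoint. Put $V(x)=\mathbb P(f_1(x)\ge0)$. By independence,

$$\sum_{J\subset S}\mathbb E\Big[\mathbf 1_{G_J}\big(1-V(x_J)\big)^{\#S-\#J}\Big]=\sum_{J\subset S}\mathbb P\big(E(J,S)\big)\le1.$$

Let $s=\theta/p$. Average this inequality over a random set $S$ that contains each index independently with probability $s$. We obtain

$$\sum_Js^{\#J}\,\mathbb E\Big[\mathbf 1_{G_J}\big(1-sV(x_J)\big)^{k-\#J}\Big]\le1. \tag{9}$$

The ratio $(1-v)/(1-sv)$ decreases on $[0,1]$, so for $v\ge p$ it is at most $\lambda=(1-p)/(1-\theta)<1$. For $\#J\le\theta k$ and $p\le v\le1$, it follows that

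$$(1-v)^{k-\#J}\le s^{-\theta k}\lambda^{(1-\theta)k}\cdot s^{\#J}(1-sv)^{k-\#J}.$$

By the claim, applied with $S=\{1,\dots,k\}$, and by (9),

$$\mathbb P(\Omega)=\sum_{\#J\le\theta k}\mathbb E\Big[\mathbf 1_{G_J}\big(1-V(x_J)\big)^{k-\#J}\Big]\le s^{-\theta k}\lambda^{(1-\theta)k}=e^{-kH_p(\theta)}.\qquad\square$$

## 4 Regularization of star bodies

Unless stated otherwise, from now on $1\le k\le n$ and $X_1,\dots,X_k\in P_n(a,b,p)$ are i.i.d. Both parts of the Theorem come from the next result. It plays the role of [M-P, Theorem 2], where the set to be cut off is a Euclidean ball.

**Theorem 6.** *Let $0\le\theta<p$ and $0<\alpha<H_p(\theta)$. There is $\beta_0=\beta_0(a,b,p,\theta,\alpha)$ with the following property. If $r\ge\beta_0\sqrt{n/k}$, and $L$ is a compact convex set at distance at least $r$ from the origin with $N(L,D)\le r^{\theta k}$, then*

$$\mathrm{Cyl}_k\Big(\frac{2br}{3\sqrt n}\Big)\cap L=\emptyset$$

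*with probability at least $1-e^{-\alpha k}$.*

*Proof.* We may assume $L\neq\emptyset$. Choose $\theta_1\in(\theta,p)$ with $H_p(\theta_1)>\alpha$, and then $A$ with $e^{-H_p(\theta_1)}+e^{-A}\le e^{-\alpha}$. Let $\beta_0$ be the constant of Lemma 4 for $\kappa=b/3$.

Take i.i.d. variables $U_i$, independent of the $X_i$ and uniform on $\big[\frac{2br}{3\sqrt n},\frac{br}{\sqrt n}\big]$, and put

$$f_i(x)=(x,X_i)-U_i.$$

For $x\in L$ we have $U_1\le b|x|/\sqrt n$, so (2) gives $\mathbb P(f_1(x)\ge0)\ge p$.

If the cylinder meets $L$, then the set $\{x\in L:f_i(x)\le0\text{ for all }i\}$ is nonempty. Consider its point nearest to the origin. If at most $\theta_1k$ of the $f_i$ vanish there, the event of Lemma 5 occurs, with $\theta_1$ in place of $\theta$. Otherwise, since $U_i>0$, the conclusion of Lemma 4 fails. The total probability is at most

$$e^{-kH_p(\theta_1)}+e^{-Ak}\le e^{-\alpha k}.\qquad\square$$

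For $h\ge0$, the intersection of a star body with $\mathrm{Cyl}_k(h)$ is again a star body. It is therefore contained in $rD$ as soon as it misses the sphere $rS^{n-1}$.

**Theorem 7.** *Let $0<\alpha<\log\frac1{1-p}$. There is $\beta=\beta(a,b,p,\alpha)$ such that, for every star body $K$ and every $r\ge\beta\sqrt{n/k}$,*

$$\mathbb P\Big(\mathrm{Cyl}_k\Big(\frac{br}{2\sqrt n}\Big)\cap K\not\subset rD\Big)\le N(K,D)\,e^{-\alpha k}.$$

*Proof.* Let $\beta_0$ correspond to $\theta=0$ in Theorem 6, and put $\beta=\max\{8,4\beta_0/3\}$. Cover $K\cap rS^{n-1}$ by at most $N(K,D)$ unit balls, each of which meets the sphere. Each ball is at distance at least $r-2\ge3r/4$ from the origin. Apply Theorem 6 to each of them, with $3r/4$ in place of $r$. $\square$

For convex bodies, we must cover $K\cap rS^{n-1}$ by convex sets that stay away from the origin, and we can afford only $e^{\varepsilon k}$ of them.

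**Lemma 8.** *Let $\varepsilon>0$, and let $\ell\ge1$ be an integer with $(16\ell)^{2/\ell}\le e^\varepsilon$. Let $r\ge(16\ell)^4$, and let $K$ be a compact convex set with $N(K,D)\le r^k$. Then $K\cap rS^{n-1}$ is covered by at most $2\ell e^{\varepsilon k}$ half-spaces of the form $\{x:(x,u)\ge r/(4\ell)\}$ with $|u|=1$.*

*Proof.* Let $x_1,\dots,x_M\in K\cap rS^{n-1}$ satisfy $|(x_i,x_j)|\le r^2/(4\ell)$ for $i\ne j$. We show that $M\le\ell e^{\varepsilon k}$, and for this we may assume $M\ge\ell$.

For each $J\subset\{1,\dots,M\}$ of cardinality $\ell$, the point $y_J=\ell^{-1}\sum_{j\in J}x_j$ belongs to $T=K\cap rD$. If $J\ne J'$, the cardinality $s$ of their symmetric difference lies between $2$ and $2\ell$. Hence

$$\ell^2|y_J-y_{J'}|^2\ge sr^2-\frac{s^2r^2}{4\ell}\ge\frac{sr^2}2\ge r^2.$$

Put $\delta=1/(16\ell)$, and let $q$ be the largest integer with $\delta^{-q}\le\delta r$. Then $\delta^{-q}>\delta^2r\ge\sqrt r$, so $q\ge1$ and $r^{1/q}\le\delta^{-2}$. By Lemma 1, $T$ is covered by at most $\delta^{-2k}$ balls of radius $4\delta r+2\delta^{-q}\le6\delta r$. Their diameter is less than $r/\ell$, so each contains $y_J$ for at most one $J$. Therefore

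$$\Big(\frac M\ell\Big)^\ell\le\binom M\ell\le(16\ell)^{2k},$$

which proves the bound on $M$. Now take a maximal family $(x_i)$, and let $u$ run through the vectors $\pm x_i/r$. $\square$

**Theorem 9.** *Let $0<\theta<p$ and $0<\alpha<H_p(\theta)$. There are $\beta,\gamma,C>0$, depending only on $a,b,p,\theta,\alpha$, with the following property. If $r\ge\beta\sqrt{n/k}$, and $K$ is a compact convex set containing $0$ with $N(K,D)\le r^{\theta k}$, then*

$$\mathbb P\Big(\mathrm{Cyl}_k\Big(\frac{\gamma r}{\sqrt n}\Big)\cap K\not\subset rD\Big)\le Ce^{-\alpha k}.$$

*Proof.* Choose $\theta_1\in(\theta,p)$ and $\alpha_1$ with $\alpha<\alpha_1<H_p(\theta_1)$. Let $\ell$ be as in Lemma 8 for $\varepsilon=\alpha_1-\alpha$, and put $r_1=r/(4\ell)$. If $\beta$ is large enough, then

$$r\ge(16\ell)^4,\qquad r^\theta\le r_1^{\theta_1},\qquad r_1\ge\beta_0(a,b,p,\theta_1,\alpha_1)\sqrt{n/k}.$$

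By Lemma 8, $K\cap rS^{n-1}$ is covered by at most $2\ell e^{\varepsilon k}$ sets $L_u=\{x\in K:(x,u)\ge r_1\}$, with $|u|=1$. Each $L_u$ is compact and convex, lies at distance at least $r_1$ from the origin, and satisfies $N(L_u,D)\le r_1^{\theta_1k}$.

By Theorem 6, the cylinder $\mathrm{Cyl}_k\big(2br_1/(3\sqrt n)\big)$ misses all these sets, except with probability at most $2\ell e^{\varepsilon k}e^{-\alpha_1k}$. Take $\gamma=b/(6\ell)$ and $C=2\ell$. $\square$

**Remark.** The assumption $0\in K$ was used only to pass from the sphere to the ball. So Theorem 9 also holds, with failure probability $CMe^{-\alpha k}$, for a star body that is a union of $M$ compact convex sets, each of covering number at most $r^{\theta k}$.

We turn to optimality. Fix $0<p_0\le1/2$, and let $X=\xi G$. Here $G$ is Gaussian with covariance $\frac1n\mathrm{Id}$, and $\xi\in\{0,1\}$ is independent of $G$ with $\mathbb P(\xi=1)=2p_0$. For every $p<p_0$ we have $X\in P_n(1,b,p)$, with $b$ depending only on $p$ and $p_0$. For this law, Theorem 7 therefore applies to all $\alpha<H_{p_0}(0)$, and Theorem 9 to all $\theta<p_0$ and $\alpha<H_{p_0}(\theta)$. The lower bounds below hold even for the smallest cylinder, $\mathrm{Cyl}_k(0)$.

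**Proposition 10.** *Let $X_1,\dots,X_k$ be independent copies of $\xi G$, and let $S_k$ be binomial with parameters $k$ and $p_0$.*

*1) Let $0<\theta'<\theta<1$. For $1/\theta'\le k\le n$ and $r\ge r_0(\theta,\theta')$, there is a compact convex set $K$ containing $0$, with $N(K,D)\le r^{\theta k}$, such that*

$$\mathbb P\big(\mathrm{Cyl}_k(0)\cap K\not\subset rD\big)\ge\mathbb P\big(S_k<\lfloor\theta'k\rfloor\big).$$

*2) For every $r>0$, there is a segment $K$ with an endpoint at $0$ and $N(K,D)\le r+1$ for which the same probability equals $(1-p_0)^k$.*

*3) Let $p_0=1/2$, $\alpha>\log2$ and $n=k^3$. There are $c>0$ and, for large $k$, star bodies $K$ with $N(K,D)\le e^{\alpha k}$ such that $\mathrm{Cyl}_k(0)\cap K\not\subset e^{ck}D$ with probability tending to $1$.*

*4) Let $R=\frac14\sqrt{n/k}$. There is a convex body $K$ containing $0$, with $N(K,D)\le R+2$, such that $\mathrm{Cyl}_k(0)\cap K$ contains a vector of norm at least $R-\frac12$ with probability at least $3/4$.*

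As $k\to\infty$, the lower bound in 1) tends to $1$ if $\theta'>p_0$, and equals $e^{-k(H_{p_0}(\theta')+o(1))}$ if $\theta'<p_0$. Thus 1) and 2) give the optimality of the ranges of $\theta$ and $\alpha$. Applied with $p_0=1/2$, $n/k\to\infty$ and $r=(n/k)^{1/2+\varepsilon}$, part 1) also shows that the exponent $1/4$ in the Introduction cannot be increased. Part 3) does the same for the base $2$, and part 4) shows that the term $\sqrt{n/k}$ is needed.

*Proof.* 1) Let $E$ be a subspace of dimension $m=\lfloor\theta'k\rfloor$, and let $K=2rD\cap E$. By (3), $N(K,D)\le(6r)^m\le r^{\theta k}$ for large $r$.

The inclusion fails whenever $\mathrm{Cyl}_k(0)\cap E\ne\{0\}$. Condition on the number $s$ of nonzero $X_i$. For $s\ge1$, Wendel's theorem [W] gives this event the probability

$$2^{1-s}\sum_{j<m}\binom{s-1}j\ \ge\ 2^{-s}\sum_{j<m}\binom sj.$$

For $s=0$ the event is certain. Averaging over $s$, which is binomial with parameters $k$ and $2p_0$, gives $\mathbb P(S_k<m)$.

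2) Take $K=[0,2re_1]$. The inclusion fails exactly when $(e_1,X_i)\le0$ for all $i$.

3) Fix $\log2<\alpha'<\alpha$. Put $c=(\alpha-\alpha')/2$ and $M=\lceil e^{\alpha'k}\rceil$. Let $u_1,\dots,u_M$ be independent and uniform on the sphere, and independent of the $X_i$. Set

$$K=D\cup\bigcup_{j\le M}[0,2e^{ck}u_j].$$

Then $N(K,D)\le1+M(e^{ck}+1)\le e^{\alpha k}$ for large $k$.

The Gram matrix $\Sigma$ of the $X_i$ satisfies $\mathbb E\|\Sigma-\mathrm{Id}\|_{HS}^2=(k^2+k)/n\to0$. So, for each fixed $0<\delta<1$, its eigenvalues lie in $[1-\delta,1+\delta]$ with probability tending to $1$. The normalized measure of $\mathrm{Cyl}_k(0)\cap S^{n-1}$ equals the $N(0,\Sigma)$-measure of the negative orthant. Comparing densities shows that, on this event, it is at least

$$\mu=2^{-k}\Big(\frac{1-\delta}{1+\delta}\Big)^{k/2}.$$

For small $\delta$ we have $M\mu\to\infty$. Hence some $u_j$ lies in $\mathrm{Cyl}_k(0)$ with probability tending to $1$. By Fubini's theorem, the $u_j$ can be fixed.

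4) Take $K=[0,Re_1]+\frac12D$. It is covered by the unit balls centered at $je_1$, for $0\le j\le\lceil R\rceil$. Let $P$ be the orthogonal projection onto the span of the $X_i$. By rotation invariance, $\mathbb E|Pe_1|^2\le k/n$, so $R|Pe_1|\le1/2$ with probability at least $3/4$. In that case $R(e_1-Pe_1)$ is the required vector. $\square$

For symmetric slabs, $p$ may be close to $1$.

**Corollary 11.** *Replace (2) by the condition $\mathbb P\big(|(x,X)|\ge b|x|/\sqrt n\big)\ge p$ for all $x\ne0$, where $0<p<1$. Then Theorems 6, 7 and 9 hold with $\mathrm{Cyl}_k(h)$ replaced by $\{x:\ |(x,X_i)|\le h\text{ for all }i\le k\}$.*

*Proof.* In the proof of Theorem 6, take $f_i(x)=|(x,X_i)|-U_i$. Lemmas 4 and 5 apply as stated, and the other proofs are unchanged. $\square$

In particular, suppose that the normals are symmetric and log-concave with covariance $\frac1n\mathrm{Id}$, and that $K$ is a convex body containing $0$. For every $\varepsilon>0$, the section $K\cap\bigcap_iX_i^\perp$ has radius at most

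$$\max\big\{\beta(\varepsilon)\sqrt{n/k},\ N(K,D)^{(1+\varepsilon)/k}\big\}$$

with probability at least $1-C(\varepsilon)e^{-c(\varepsilon)k}$.

A polar body is always convex, so the dual form of Theorem 9 applies to all star bodies with $0$ in their interior. It removes the entropy restriction from [M-P, Theorem 5].

**Theorem 12.** *Let $\theta,\alpha,\beta,\gamma,C$ be as in Theorem 9. Let $K$ be a star body with $0$ in its interior, and let $r\ge\max\{\beta\sqrt{n/k},\,N(K^\circ,D)^{1/(\theta k)}\}$. Then*

$$\frac1rD\subset\mathrm{conv}\Big(K\cup\frac{\sqrt n}{\gamma r}\{X_1,\dots,X_k\}\Big)$$

*with probability at least $1-Ce^{-\alpha k}$.*

*Proof.* The right side is a compact convex set containing $0$, and its polar is $K^\circ\cap\mathrm{Cyl}_k(\gamma r/\sqrt n)$. Apply Theorem 9 and the bipolar theorem. $\square$

## 5 Applications

In this section $\theta,\alpha,\beta,\gamma,C$ are as in Theorem 9, and we assume, as we may, that $\beta\ge\sqrt e$. We begin with a global low $M^*$-estimate, where $M^*(K)$ is half the mean width of $K$.

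**Corollary 13.** *There is $C_1=C_1(a,b,p,\theta,\alpha)$ with the following property. Let $K$ be a convex body containing $0$, and put*

$$R=C_1\,\frac nk\,\frac{M^*(K)}{\sqrt{\log(en/k)}}.$$

*Then $\mathrm{Cyl}_k(\gamma R/\sqrt n)\cap K\subset RD$ with probability at least $1-Ce^{-\alpha k}$.*

*Proof.* Sudakov's inequality states that $N(K/t,D)\le\exp\big(c_0nM^*(K)^2/t^2\big)$ for all $t>0$, with an absolute constant $c_0$. Take

$$t=M^*(K)\sqrt{\frac{2c_0n}{\theta k\log(en/k)}},\qquad r=\beta\sqrt{n/k}.$$

Then $N(K/t,D)\le(en/k)^{\theta k/2}\le r^{\theta k}$. Apply Theorem 9 to $K/t$, and set $R=tr$. $\square$

**Remark.** Corollary 6 of [M-P] gives the radius $C\frac nkM^*(K)$ for subgaussian normals. For those normals the better order $\sqrt{n/k}\,M^*(K)$ is known for sections [M-P-T]. The interest of Corollary 13 is that it needs only (1) and (2).

Next we consider regularization by one-sided operations. Theorem 8 of [M-P] requires a centrally symmetric body, a regular $M$-ellipsoid and subgaussian vectors. We need only the two covering estimates that define an $M$-position.

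**Theorem 14.** *Let $\varepsilon,\sigma>0$ and $\varepsilon n\le k\le n$, and let $X_1,\dots,X_k,Y_1,\dots,Y_k\in P_n(a,b,p)$ be i.i.d. Let $K$ be a convex body with $0$ in its interior such that $N(K,D)\le e^{\sigma n}$ and $N(K^\circ,D)\le e^{\sigma n}$. Put*

$$B=K\cap\bigcap_{i\le k}\big\{x:(x,X_i)\le1/\sqrt k\big\},\qquad\mathcal Y=\sqrt k\,\{Y_1,\dots,Y_k\}.$$

*Then, with probability at least $1-2Ce^{-\alpha k}-e^{-n}$,*

$$\lambda^{-1}\mathrm{conv}(D\cup\mathcal Y)\subset\mathrm{conv}(B\cup\mathcal Y)\subset\lambda\,\mathrm{conv}(D\cup\mathcal Y),$$

*where $\lambda$ depends only on $a,b,p,\theta,\alpha,\varepsilon,\sigma$.*

*Proof.* For $s>0$, put

$$r(s)=\max\Big\{\frac\beta{\sqrt\varepsilon},\ \frac1{\gamma\sqrt\varepsilon},\ e^{s/(\theta\varepsilon)}\Big\}.$$

Then $r(s)\ge\beta\sqrt{n/k}$, $r(s)^{\theta k}\ge e^{sn}$ and $\gamma r(s)/\sqrt n\ge1/\sqrt k$. By Theorem 9, $B\subset r(\sigma)D$ except with probability $Ce^{-\alpha k}$.

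Let $\Gamma$ be the $n\times k$ matrix with columns $X_i$, and let $B_1^k$ be the unit ball of $\ell_1^k$. Then

$$B^\circ=\mathrm{conv}\big(K^\circ\cup\sqrt k\{X_1,\dots,X_k\}\big)\subset K^\circ+\Gamma(\sqrt kB_1^k).$$

By (3), the set $\sqrt kB_1^k$ is covered by $(3e)^k$ unit balls of $\mathbb R^k$. Let $s_1,\dots,s_k$ be the singular values of $\Gamma$. The image of a unit ball under $\Gamma$ lies in a $k$-dimensional ellipsoid with semi-axes $(1+s_j^2)^{1/2}$. Using (3) again, together with $N(2D,D)\le6^n$, we get

$$N(B^\circ,D)\le6^ne^{\sigma n}(9e)^k\det(\mathrm{Id}+\Gamma^*\Gamma)^{1/2}.$$

By Hadamard's inequality and independence,

$$\mathbb E\det(\mathrm{Id}+\Gamma^*\Gamma)\le\prod_i\mathbb E(1+|X_i|^2)\le(1+a^2)^k.$$

Hence, except with probability $e^{-n}$, we have $N(B^\circ,D)\le e^{\sigma'n}$ for some $\sigma'=\sigma'(a,\sigma)\ge\sigma$.

Condition on the $X_i$, and apply Theorem 12 to $B$ and the $Y_i$, with $r=r(\sigma')$. Since $0\in B$ and $\sqrt n/(\gamma r)\le\sqrt k$, we obtain $r^{-1}D\subset\mathrm{conv}(B\cup\mathcal Y)$, except with probability $Ce^{-\alpha k}$. Both inclusions follow, with $\lambda=r(\sigma')$. $\square$

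Finally, the volume ratio theorem [M-P, Theorem 9], proved there for symmetric slabs, holds for half-spaces with an explicit exponent.

**Corollary 15.** *Let $K$ be a convex body with $D\subset K$ and $|K|\le v^n|D|$, and put $r=\beta(3v)^{n/(\theta k)}$. Then $\mathrm{Cyl}_k(\gamma r/\sqrt n)\cap K\subset rD$ with probability at least $1-Ce^{-\alpha k}$.*

*Proof.* By (3), $N(K,D)\le(3v)^n\le r^{\theta k}$. Also $r\ge\beta\,3^{n/k}\ge\beta\sqrt{n/k}$. Apply Theorem 9. $\square$

**Remark.** For Gaussian normals, the exponent of $v$ can thus be taken arbitrarily close to $2n/k$, and the factor $2$ cannot be lowered. Indeed, fix $1/2<\theta'<1$ and put $m=\lfloor\theta'k\rfloor$. Consider an ellipsoid with $m$ semi-axes equal to $v^{n/m}$ and the others equal to $1$. By Wendel's theorem, it keeps the radius $v^{n/m}$ after the cuts, with probability tending to $1$ as $k\to\infty$.

## References

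[A-M-S] S. Artstein, V. Milman and S. J. Szarek, *Duality of metric entropy*, Ann. of Math. 159 (2004), 1313–1328.

[B-L-M] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[C-G] M. C. Campi and S. Garatti, *Wait-and-judge scenario optimization*, Math. Program. 167 (2018), 155–189.

[C-S] K. L. Clarkson and P. W. Shor, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom. 4 (1989), 387–421.

[D-M] S. Dirksen and S. Mendelson, *Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing*, J. Eur. Math. Soc. 23 (2021), 2913–2947.

[F-X-Z-T] S. Fu, H. Xu, Q. Zhang and D. Tao, *Restricted eigenvalues beyond Gaussian width: threshold occupancy under heavy tails*, arXiv:2609.03504.

[G] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. 1317, Springer, 1988, 84–106.

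[G-L-T-V] O. Guédon, A. E. Litvak, K. Tatarko and B.-H. Vritsiou, *On random diameters of convex bodies*, arXiv:2609.24131.

[H-L-O] S. Hayakawa, T. Lyons and H. Oberhauser, *Estimating the probability that a given vector is in the convex hull of a random sample*, Probab. Theory Related Fields 185 (2023); arXiv:2101.04250.

[K-M] V. Koltchinskii and S. Mendelson, *Bounding the smallest singular value of a random matrix without concentration*, Int. Math. Res. Not. (2015), 12991–13008.

[L-P-T] A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann, *Diameters of sections and coverings of convex bodies*, J. Funct. Anal. 231 (2006), 438–457.

[Me] S. Mendelson, *A remark on the diameter of random sections of convex bodies*, Lecture Notes in Math. 2116, Springer, 2014; arXiv:1312.3608.

[M-P-T] S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, *Reconstruction and subgaussian operators in asymptotic geometric analysis*, Geom. Funct. Anal. 17 (2007), 1248–1282.

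[M-P] V. D. Milman and A. Pajor, *Regularization of star bodies by random hyperplane cut off*, Studia Math. 159 (2003), 247–261.

[W] J. G. Wendel, *A problem in geometric probability*, Math. Scand. 11 (1962), 109–111.
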